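# Small Discrete-Time Cellular Neural Networks That Need Worst-Case Parameter Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract—** A threshold element with $N$ binary inputs can require about $\frac N2\log N$ bits of parameter accuracy. In a Discrete-Time Cellular Neural Network (DTCNN), the input vectors of the cells are overlapping windows of one image. We ask how many cells are needed before the worst case can occur. For binary signals, a single image and a single time-step, a linear number is enough. A row of $2N$ cells, or a two-dimensional grid of fewer than $4N$ cells, can require $\frac N2\log N-O(N)$ bits. A ring of $N+o(N)$ cells can require $(\frac12-o(1))N\log N$ bits, and this ring size is asymptotically the least possible. With constant boundary values, a row of $\frac54N+o(N)$ cells reaches the same accuracy. In contrast, if every cell in a row of $M\ge2$ cells with constant boundary values sees the whole row, then $4\sqrt{M\log M}$ bits suffice for every such task.

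## I. INTRODUCTION

Every cell of a DTCNN [2] applies the same Linear Threshold Element to its neighborhood. Magnussen and Nossek [1] studied how accurately the parameters of this element must be realized. They showed that $O(N\log N)$ bits suffice for cells with $N$ binary inputs, and that the requirement is decided by $N+1$ critical cell input vectors. They closed with an example for $N=6$, in which all seven critical vectors occur in a row of only 13 cells.

It is not clear from this example what happens for large $N$. The order $N\log N$ is necessary for a threshold element with freely chosen input vectors. Håstad [4] proved this when $N$ is a power of two, and Alon and Vũ [5] obtained weights $N^{(1/2+o(1))N}$ for all $N$. Writing their critical vectors side by side takes about $N^2/2$ cells. A network of $O(N)$ cells has far less freedom. Its cell input vectors are shifts of each other, and their matrix is described by $O(N)$ bits instead of $N^2$. One might therefore expect small networks to be more tolerant.

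We show that they are not: the worst case, including its leading constant, occurs with $O(N)$ cells. In matrix terms, we construct $\pm1$ matrices with convolution structure that are almost as ill-conditioned as Hadamard's inequality allows.

We know of no earlier superexponential example of this kind. Work on the robustness of cellular networks optimizes the template for a given task [1], [6]. Memorization results for convolutional networks count parameters rather than bits [7]. Toeplitz matrices with entries in $\{-1,0,1\}$ have been studied for their characteristic polynomials [8]. Block Toeplitz matrices with a fixed symbol are known to admit exponentially growing condition numbers [9]. We use this last mechanism, with symbols chosen so that the growth factor per step is itself almost $N$. The symbols come from two classical sources, Legendre sequences [10] and Golay complementary pairs [11], [12].

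The rest of this section fixes the model. Section II reduces the accuracy requirement to the distance of a cell input vector from a subspace. Section III contains the two constructions and the bound for very large neighborhoods. Section IV summarizes the results and the remaining gaps.

### DTCNN Equations

The network has $M$ cells on a grid of dimension $d\in\{1,2\}$. Both templates have an $r$-neighborhood of $W=(2r+1)^d$ cells, so each cell has $N=2W$ inputs. The state of cell $c$ and its next output are

$$x_c=\sum_j a_j\,y_{c+j}(0)+\sum_j b_j\,u_{c+j}+i=\mathbf p^T\mathbf e_c,\qquad y_c(1)=\operatorname{SGN}(x_c).$$

Here $\operatorname{SGN}(x)=1$ for $x\ge0$ and $-1$ otherwise. The *parameter vector* is $\mathbf p=(i,\mathbf a,\mathbf b)\in\mathbb R^{N+1}$. The *cell input vector* $\mathbf e_c$ consists of a leading 1 and the windows of $\mathbf y(0)$ and $\mathbf u$ around $c$.

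All signals are $\pm1$. As in [1], positions outside the grid carry constants $e^Y,e^U\in\{-1,1\}$. A one-dimensional grid with this boundary is called a *row*. We also consider the *ring*, in which positions are taken modulo $M$. Logarithms are to base 2, except for $\ln$.

## II. GEOMETRIC INTERPRETATION

Fix $\mathbf u$ and $\mathbf y(0)$. The hyperplanes $\mathbf e_c^T\mathbf p=0$ cut the parameter space into open convex cones. Each cone $\mathcal C$ produces one output image, and we call it a *task*. No output image is lost by using open cones, since zero states can be removed by slightly raising the bias.

**Definition 1:** [Required accuracy] Let $x_{\min}(\mathbf p)=\min_c|\mathbf e_c^T\mathbf p|$. The number of bits required by a task is

$$B(\mathcal C)=-\log\ \sup_{\mathbf p\in\mathcal C}\frac{x_{\min}(\mathbf p)}{\|\mathbf p\|_1}.$$

For a given grid and radius, $B$ denotes the maximum of $B(\mathcal C)$ over all $\mathbf u$, $\mathbf y(0)$ and $\mathcal C$.

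The quotient is the relative robustness in the worst-case bound of [1]. For binary signals it is the exact tolerance. Indeed, changing every $p_\nu$ by $\alpha|p_\nu|$ in the unfavorable direction moves a given state by $\alpha\|\mathbf p\|_1$.

The definition also governs digital realizations. If an integer vector $\mathbf p$ produces the output of $\mathcal C$, then $2\mathbf p+(1,0,\dots,0)$ lies in $\mathcal C$ and has $x_{\min}\ge1$. Hence $2\|\mathbf p\|_1+1\ge2^{B(\mathcal C)}$.

The following upper bound is the classical determinant argument [3].

**Lemma 1:** [Upper bound] With $n=\min\{M,N+1\}$,

$$B\le\tfrac n2\log n-n+\log(2n).$$

*Proof:* Multiply each cell input vector by its desired output, and take the results as the rows of a matrix. Let $s\le n$ be its rank. Keep $s$ independent columns, call the resulting matrix $E$, and set the other parameters to zero.

The polyhedron $E\mathbf p\ge\mathbf 1$ is nonempty and contains no line, so it has a vertex. This vertex solves $A\mathbf p=\mathbf 1$ for a nonsingular $s\times s$ sign matrix $A$. The determinant of $A$ is a multiple of $2^{s-1}$. Cramer's rule and Hadamard's inequality give $\|\mathbf p\|_1\le2s(s/4)^{s/2}$, and this expression increases with the integer $s$. ∎

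Both lower bounds rest on the next lemma. Its choice of signs is the one by which ill-conditioned matrices are turned into threshold gates in [5].

**Lemma 2:** [Nearly dependent cell input vectors] Let $\mathbf e^*$ be a cell input vector, and let $V$ be spanned by some other cell input vectors for the same $\mathbf u$ and $\mathbf y(0)$. If $\mathbf e^*\notin V$ and $\operatorname{dist}_\infty(\mathbf e^*,V)\le\eta$, then $B\ge\log(1/\eta)$.

*Proof:* Choose a basis $\mathbf e^{(1)},\dots,\mathbf e^{(s)}$ of $V$ consisting of cell input vectors. Choose $\mathbf w=\mathbf e^*-\sum_k\alpha_k\mathbf e^{(k)}$ with $\|\mathbf w\|_\infty\le\eta$.

By linear independence, some parameter vector has scalar product $1$ with $\mathbf e^*$ and $-\operatorname{SGN}(\alpha_k)$ with each $\mathbf e^{(k)}$. A small perturbation keeps these signs and places the vector in an open cone $\mathcal C$. For every $\mathbf p\in\mathcal C$,

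$$x_{\min}(\mathbf p)\le\mathbf p^T\mathbf e^*\le\mathbf p^T\mathbf e^*-\sum_k\alpha_k\,\mathbf p^T\mathbf e^{(k)}=\mathbf p^T\mathbf w\le\eta\|\mathbf p\|_1.\qquad∎$$

For two binary sequences $f_1,f_2$, the *window at* $t$ is

$$\mathbf e_t=\big(1;\ f_1(t),\dots,f_1(t+W-1);\ f_2(t),\dots,f_2(t+W-1)\big).$$

If $d=1$, with $f_1$ as initial state and $f_2$ as input, this is the cell input vector of cell $t+r$.

## III. ACCURACY REQUIREMENTS

### Networks with 2N Cells

The first construction correlates one template with a Legendre sequence and the other with its matched sequence. The two correlations together act as multiplication by about $W/4$. A shift by one position makes this factor accumulate along the template.

**Theorem 1:** [Linear size] Let $W\ge5$, and let $q$ be a prime with $(W+2)/2\le q\le W$. Put $\varepsilon=(-1)^{(q-1)/2}$ and $\kappa=(\varepsilon q-1)/4$. Suppose that the grid contains $2N$ consecutive cells if $d=1$, or a rectangle of $(4r+1)\times(8r+3)<4N$ cells if $d=2$. Then

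$$B\ge(q-2)\log|\kappa|.$$

Consequently, on all such grids,

$$\tfrac N2\log N-\tfrac32N-o(N)\ \le\ B\ \le\ \tfrac N2\log N-N+O(\log N).\tag{1}$$

*Proof:* Let $\chi$ be the Legendre symbol modulo $q$, and let $\delta$ be the indicator function of the multiples of $q$. The sequences

$$X=\chi+\delta,\qquad Y=\chi-\delta,\qquad D=1-2\delta$$

are binary and $q$-periodic. For cyclic convolution modulo $q$ we have the classical identity $\chi*\chi=\varepsilon(q\delta-1)$. Therefore

$$X*Y=4\kappa\,\delta-\varepsilon,\qquad\sum_{x\bmod q}Y(x)=-1.\tag{2}$$

Let $\mathbf e_t$ denote the windows of the pair $(X,D)$, after the first sequence has been negated at the single position $W+q-1$. Let $\mathbf e'_s$ denote the windows of the pair $(D(\cdot+1),Y)$. We use

$$\mathbf e_0,\dots,\mathbf e_{q-1},\ \mathbf e_W,\ \mathbf e_{W+1}\qquad\text{and}\qquad\mathbf e'_0,\dots,\mathbf e'_{q-1}.$$

Number the coordinates belonging to each template by $j=0,\dots,W-1$.

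The negated pixel does not occur in $\mathbf e_0,\dots,\mathbf e_{q-1}$. These vectors include $\mathbf e_{W-q}$ and $\mathbf e_{W+1-q}$, because $W\le2q-2$. The differences $\mathbf e_W-\mathbf e_{W-q}$ and $\mathbf e_{W+1}-\mathbf e_{W+1-q}$ are nonzero multiples of the unit vectors for the $\mathbf a$-coordinates $q-1$ and $q-2$. Let $H$ be the plane spanned by these two unit vectors. Again because $W\le2q-2$, no other $\mathbf a$-coordinate is congruent to $q-1$ or $q-2$ modulo $q$.

We determine all coefficients $\lambda_t,\mu_s$, with indices modulo $q$, for which

$$\sum_{t=0}^{q-1}\lambda_t\mathbf e_t+\sum_{s=0}^{q-1}\mu_s\mathbf e'_s\in H.\tag{3}$$

Let $\Lambda=\sum_t\lambda_t$. The bias coordinate gives $\sum_s\mu_s=-\Lambda$. The $\mathbf b$-coordinates give

$$2\lambda_t=\Lambda+\sum_s\mu_sY(s-t)\qquad\text{for all }t.$$

Summing over $t$ and using (2), we obtain $2\Lambda=q\Lambda+\Lambda$, so $\Lambda=0$. Thus the bias and $\mathbf b$-coordinates vanish exactly when

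$$\sum_s\mu_s=0,\qquad2\lambda_t=\sum_s\mu_sY(s-t).\tag{4}$$

Under (4), the $\mathbf a$-coordinate $j$ of the sum in (3) equals

$$\tfrac12\sum_s\mu_s\,(X*Y)(s+j)-2\mu_{-j-1}=2(\kappa\mu_{-j}-\mu_{-j-1}).$$

Hence (3) is equivalent to (4) together with $\mu_{-j}=\kappa^j\mu_0$ for $0\le j\le q-2$. The remaining coefficient $\mu_1$ is fixed by $\sum_s\mu_s=0$. So there is exactly one solution for each value of $\mu_0$, and it satisfies

$$\mu_2=\kappa^{q-2}\mu_0.\tag{5}$$

Let $V$ be the span of all the listed windows except $\mathbf e'_0$ and $\mathbf e'_2$. It contains $H$. The solution with $\mu_0=1$ shows that $\mathbf e'_0+\kappa^{q-2}\mathbf e'_2\in V$. Therefore $\operatorname{dist}_\infty(\mathbf e'_2,V)\le|\kappa|^{-(q-2)}$. If $\mathbf e'_2$ were in $V$, then (3) would have a solution with $\mu_0=0$ and $\mu_2\ne0$, contrary to (5).

It remains to place the windows on the grid. For $d=1$, the first pair needs $2W+1$ pixels and the second at most $2W-1$. Together they fit into $4W=2N$ cells.

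For $d=2$, put $R=2r+1$ and write a sequence $f$ as the image $f(x_1+Rx_2)$, with $0\le x_1\le2R-2$. The $R\times R$ square with corner $(t_1,t_2)$, where $0\le t_1<R$, then reads the window at $t_1+Rt_2$. The first pair needs $2R$ lines and the second at most $2R-1$. Stacking them gives the stated rectangle.

Lemma 2 now proves the first claim. The largest prime $q\le W$ satisfies $q\ge W-O(W^{0.525})$ by [13], and $|\kappa|\ge(q-1)/4$. This gives the lower bound in (1). The upper bound is Lemma 1. ∎

*Remark 1:* The presence of two templates is not essential. Interleave the two one-dimensional images pixel by pixel. The result is a binary string of length $4N$ on which a single filter with $N$ taps and a bias can need the same accuracy.

### Networks with N + o(N) Cells

By Lemma 1, $(\frac12-o(1))N\log N$ bits can be required only if $M\ge(1-o(1))N$. To reach this size, nearly every cell must contribute a critical vector.

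We replace the long periodic sequences by two short patterns in each image. The patterns form a $2\times2$ polynomial matrix. For a Golay pair of length $m$, its determinant is a monomial with coefficient $2m$. Deleting one coefficient of one pattern creates a zero of modulus less than $1/m$. A periodic background then lets us write the patterns with binary pixels.

**Lemma 3:** [Critical words] Let $m\ge4$ be a power of two, and let $m\le\ell\le W-2m$. There are two binary words of a common length at most $N+6m$ with the following property. However they are continued to the right by binary symbols, the windows starting at the first $W+\ell+5m$ positions include a vector $\mathbf e^*$, and vectors spanning a space $V$, such that

$$0<\operatorname{dist}_\infty(\mathbf e^*,V)\le m^{-(\ell-m)}.$$

*Proof:* **Patterns.** Start from $P=Q=1$, and apply $(P,Q)\mapsto(P+z^hQ,\ P-z^hQ)$ for $h=1,2,4,\dots,m/2$. The resulting polynomials have $m$ coefficients, all $\pm1$, and satisfy [11], [12]

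$$PP^*+QQ^*=2m\,z^{m-1},$$

where $P^*(z)=z^{m-1}P(1/z)$, and likewise for $Q^*$. Let $\sigma=\pm1$ be the coefficient of $z^{m-2}$ in $P$. Put

$$G(z)=\begin{pmatrix}P-\sigma z^{m-2}&Q\\-Q^*+z^mT_1&P^*+z^mT_2\end{pmatrix}.$$

Here $T_1,T_2$ are power series with coefficients in $\{-1,0,1\}$, which will record the continuation of the words. Write $G_{kc}(z)=\sum_sg_{kc}(s)z^s$ for $k,c\in\{1,2\}$, with $g_{kc}(s)=0$ for $s<0$. All $g_{kc}(s)$ lie in $\{-1,0,1\}$. We have

$$\det G=z^{m-2}\varphi(z),\qquad\varphi(z)=2mz-\sigma P^*+z^2(G_{11}T_2-G_{12}T_1).$$

Since $\varphi(0)=\pm1$, the determinant vanishes to order exactly $m-2$ at the origin.

For $|z|\le1/m$, any power series with coefficients in $\{-1,0,1\}$ is at most $4/3$ in modulus. Hence $|\varphi(z)-2mz|\le\frac43+\frac29<2$ there, and $\varphi$ changes sign on $[-1/m,1/m]$. So there are a real number $\xi$ and a real vector $(v_1,v_2)$ with

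$$0<|\xi|<1/m,\qquad(v_1,v_2)\,G(\xi)=0,\qquad\max_k|v_k|=1.\tag{6}$$

**Words.** Let $\Delta$ be the least integer with $\Delta\ge W+m-1$ and $\Delta\equiv m\pmod{2m}$. Then $\Delta\le W+3m-2$. For $c=1,2$, choose a $2m$-periodic binary sequence $\beta_c$ such that

$$\beta_c(W-1+s)=-g_{1c}(s),\qquad\beta_c(W-1+\Delta+s)=-g_{2c}(s)\qquad(0\le s<m).$$

The one condition whose right side is zero is omitted. The conditions concern distinct residues modulo $2m$, so they are consistent. Define

$$f_c(x)=\beta_c(x)+2g_{1c}(x-W+1)+2g_{2c}(x-W+1-\Delta)\tag{7}$$

for $-2m\le x\le W+\Delta+m-2$. These are binary words of length $W+\Delta+3m-1\le N+6m$, and they do not depend on $T_1,T_2$.

Given any binary continuation, define the coefficients of $T_c$ as the successive values of $(f_c-\beta_c)/2$ along it. Then (7) holds for all $x\ge-2m$.

**Windows.** Label the coordinate of $\mathbf e_t$ that holds $f_c(t+W-1-j)$ by $(c,j)$, where $0\le j<W$. Its value is

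$$\beta_c(t+W-1-j)+2g_{1c}(t-j)+2g_{2c}(t-j-\Delta).$$

We use three groups of windows:

- the background windows, at $-2m\le t<0$;
- the first block, at $t=n$ with $0\le n<\ell$;
- the second block, at $t=\Delta+n$ with $0\le n<\ell$.

They start within the first $\Delta+\ell+2m\le W+\ell+5m$ positions.

In a background window both $g$-terms vanish. In the first block the $g_{2c}$-term vanishes, since $\ell\le\Delta$. In the second block the $g_{1c}$-term vanishes, since $\Delta-W+1\ge m$.

From window $n$ of block $k$, subtract the background window whose position is congruent to it modulo $2m$, and divide by 2. The result $\mathbf d_{k,n}$ has bias coordinate 0, and its coordinate $(c,j)$ is $g_{kc}(n-j)$.

Choose $k^*$ with $|v_{k^*}|=1$. Let $\mathbf e^*$ be window $m-2$ of block $k^*$, and let $V$ be spanned by all other windows of the three groups.

**The distance is small.** By (6), coordinate $(c,j)$ of $\sum_k\sum_{n<\ell}v_k\xi^n\mathbf d_{k,n}$ equals

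$$\xi^j\sum_kv_kG_{kc}(\xi)-\sum_kv_k\sum_{n\ge\ell}\xi^ng_{kc}(n-j)=-\sum_kv_k\sum_{n\ge\ell}\xi^ng_{kc}(n-j).$$

Its modulus is at most $\frac83|\xi|^\ell$. Modulo $V$, the same vector is $\pm\frac12\xi^{m-2}\mathbf e^*$. Therefore

$$\operatorname{dist}_\infty(\mathbf e^*,V)\le\tfrac{16}3|\xi|^{\ell-m+2}\le m^{-(\ell-m)}.$$

**The distance is not zero.** Suppose that $\mathbf e^*\in V$. Then some combination $\sum_k\sum_{n<\ell}\lambda_{k,n}\mathbf d_{k,n}$ with $\lambda_{k^*,m-2}\ne0$ lies in the span of the background windows. Its coordinates

$$w_c(j)=\sum_k\sum_{n<\ell}\lambda_{k,n}\,g_{kc}(n-j)$$

are therefore $2m$-periodic on $0\le j<W$. The formula also shows that $w_c(j)=0$ for all $j\ge\ell$. Since $W-\ell\ge2m$, it follows that $w_c(j)=0$ for every $j\ge0$.

Put $\Lambda_k(z)=\sum_{n<\ell}\lambda_{k,n}z^{-n}$. The coefficient of $z^{-j}$ in $\Lambda_1G_{1c}+\Lambda_2G_{2c}$ is $w_c(j)$. Thus $(\Lambda_1,\Lambda_2)G$ contains only positive powers of $z$. Multiplying by the adjugate of $G$ shows that the same is true of $\Lambda_k\det G$.

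Since $\det G$ has order $m-2$, no power below $z^{3-m}$ occurs in $\Lambda_k$. This contradicts $\lambda_{k^*,m-2}\ne0$. ∎

**Theorem 2:** [Nearly minimal size] Let $d=1$, and let $m\ge4$ be a power of two with $6m\le N$.

(a) On a ring of $M\ge N+6m$ cells, and on a row of $M\ge N+r+6m$ cells,

$$B\ge\left(\tfrac N2-3m\right)\log m.$$

(b) On a row of $M\ge N+6m$ cells, if $3m\le r$, then $B\ge\frac N4\log m$.

*Proof:* Write the words of Lemma 3 into $\mathbf y(0)$ and $\mathbf u$, starting at the first cell, and fill the remaining cells arbitrarily. On a ring, the continuation wraps around, and every window belongs to a cell. On a row, the continuation ends in the boundary constants. The required windows then belong to cells provided that $M\ge W+\ell+5m+r$.

For (a), take $\ell=W-2m$. For (b), take $\ell=r+1+m$, which is at most $W-2m$ because $3m\le r$. In both cases Lemma 2 gives $B\ge(\ell-m)\log m$. ∎

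Now let $N$ be large, and let $m$ be the largest power of two not exceeding $N/\log N$. Combining Theorem 2 with Lemma 1 gives the following.

**Corollary 1:** [Threshold size] On every ring with $M\ge N+6N/\log N$, and on every row with $M\ge\frac54N+6N/\log N$,

$$B=\tfrac N2\log N-O(N\log\log N).$$

For fixed $\theta<1$, every network with $M\le\theta N$ has $B\le(\frac\theta2+o(1))N\log N$.

*Remark 2:* The extra $r$ cells in Theorem 2(a) arise only because the neighborhood is centered. If each cell sees itself and the $W-1$ positions to its right, the same proof works on a row of $N+6m$ cells.

### Neighborhoods That Cover the Whole Row

In the preceding constructions, each cell sees only part of the image. If all cells of a row see the entire row, the required accuracy falls sharply. The reason is the following inequality. Its proof combines an estimate of Rivlin [14] with the harmonic-function method familiar from Littlewood-type problems [15]. For recent work on lower bounds for products of polynomials, see also [16].

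**Lemma 4:** [Products on the unit circle] Let $M\ge2$. Let $v\ne0$ be a polynomial with coefficients in $\{0,1\}$, and let $\lambda$ be any polynomial, both of degree less than $M$. Then

$$\max_{|z|=1}|\lambda(z)v(z)|\ge\gamma\max_{|z|=1}|\lambda(z)|,\qquad\gamma=Me^{-2\sqrt{M\ln M}}.$$

*Proof:* See the Appendix. ∎

**Theorem 3:** [Full neighborhoods] On a row of $M\ge2$ cells with $r\ge M-1$,

$$B\le4\sqrt{M\log M}.$$

Moreover, unless both $\mathbf u$ and $\mathbf y(0)$ are identically equal to their boundary values, every output image can be produced with this accuracy.

*Proof:* In the excluded case all cell input vectors coincide, and the bias alone realizes every task. Otherwise we may assume that $\mathbf u$ differs somewhere from $e^U$, since the argument for $\mathbf y(0)$ is the same.

Number the cells $0,\dots,M-1$, and write $u_x=e^U(1-2v_x)$. Then $v_x\in\{0,1\}$, and $v_x=0$ outside the row. Choose $\mathbf a=0$ and $i=-e^U\sum_jb_j$, using only the $b_j$ with $|j|<M$. The vector of states is $-2e^UT\mathbf b$, where $T=(v_{c+j})$ has $M$ rows and $2M-1$ columns.

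For $\boldsymbol\lambda\in\mathbb R^M$, let $\lambda(z)=\sum_c\lambda_cz^c$ and $v(z)=\sum_xv_xz^x$. The entries of $T^T\boldsymbol\lambda$ are the coefficients of $\lambda(1/z)v(z)$. On the unit circle, $|\lambda(1/z)|=|\lambda(z)|$. By the Cauchy–Schwarz inequality, Lemma 4 and Parseval's identity,

$$\sqrt{2M}\,\|T^T\boldsymbol\lambda\|_2\ge\max_{|z|=1}|\lambda v|\ge\gamma\|\boldsymbol\lambda\|_2.$$

So $T$ has full row rank, and its least singular value is at least $\gamma/\sqrt{2M}$.

For any $\mathbf s\in\{-1,1\}^M$, the minimum-norm solution of $-2e^UT\mathbf b=\mathbf s$ therefore satisfies $\|\mathbf b\|_1\le\sqrt{2M}\,\|\mathbf b\|_2\le M^{3/2}/\gamma$. It gives $x_{\min}=1$ and $\|\mathbf p\|_1\le2\|\mathbf b\|_1$. Hence

$$B\le1+\tfrac12\log M+\tfrac2{\sqrt{\ln2}}\sqrt{M\log M}\le4\sqrt{M\log M}.\qquad∎$$

### Relevance of the Bounds

Consider a row of $M$ cells. By Corollary 1, some task needs $(\frac25-o(1))M\log M$ bits for a suitable radius $r=(\frac15-o(1))M$. By Theorem 3, the same task needs at most $4\sqrt{M\log M}$ bits once the radius is enlarged to $M-1$. For a single image and a single step, locality can thus be the cause of the high accuracy requirement.

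The lower bounds remain valid for longer runs in which the whole trajectory is prescribed, as in Mode III of [1], because the first step already enforces them. They do not cover the situation in which only the final output of a longer run is prescribed.

They also limit the average-case criterion of [1], which uses $x_{\min}/\|\mathbf p\|_2$. This quotient is at most $\sqrt{N+1}\,2^{-B(\mathcal C)}$, so only $O(\log N)$ bits can be saved.

Finally, the effect is visible at practical sizes. For a two-dimensional network with 2-neighborhoods we have $N=50$. Theorem 1 applies with $q=23$ and $\kappa=-6$. A single task on a $9\times19$ grid then needs at least $21\log6>54$ bits. The sufficient accuracy given in [1] for this neighborhood, for all images of all sizes, is 101 bits.

## IV. CONCLUSIONS

For binary signals, the overlap of the cell input vectors gives no first-order saving in worst-case accuracy. One image and one time-step on $O(N)$ cells can require $\frac N2\log N-O(N)$ bits, in one and in two dimensions. On a ring, the leading term $\frac N2\log N$ is first reached at $(1+o(1))N$ cells. On a row of $M$ cells whose neighborhoods cover the whole row, the one-step requirement drops to $O(\sqrt{M\log M})$ bits.

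Two gaps remain. For a row with centered neighborhoods, the least size at which the full leading term appears is located only between $(1-o(1))N$ and $(\frac54+o(1))N$. Theorem 2(b) gives half of that term at $N+o(N)$ cells. We also have no lower bound matching Theorem 3.

## APPENDIX: PROOF OF LEMMA 4

We may assume that $\lambda\ne0$. In both polynomials, replace every factor $z-\alpha$ with $|\alpha|<1$ by $1-\bar\alpha z$. This leaves the moduli on the unit circle unchanged. The new polynomials $\tilde\lambda,\tilde v$ have no zeros in the open unit disc. Since $v$ is monic, $|\tilde v(0)|\ge1$. By the maximum principle, $|\tilde v|\le M$ in the disc.

Put $\tau=\sqrt{M/\ln M}>1$ and $\rho=(\tau-1)/(\tau+1)$. Let $w$ be a point of the unit circle at which $|\lambda|$ is largest.

The function $\ln(M/|\tilde v|)$ is nonnegative and harmonic in the open disc, and it is at most $\ln M$ at the origin. Since $(1+\rho)/(1-\rho)=\tau$, Harnack's inequality gives

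$$|\tilde v(\rho w)|\ge M^{1-\tau}.$$

Each zero $\alpha$ of $\tilde\lambda$ satisfies $|\alpha|\ge1$ and $\alpha\ne w$, so $\operatorname{Re}\frac w{w-\alpha}\le\frac12$. Therefore

$$\left|\frac{\rho w-\alpha}{w-\alpha}\right|=\left|1-(1-\rho)\frac w{w-\alpha}\right|\ge\frac{1+\rho}2=\frac\tau{\tau+1}\ge e^{-1/\tau}.$$

There are fewer than $M$ zeros, so $|\tilde\lambda(\rho w)|\ge e^{-M/\tau}|\lambda(w)|$. The maximum principle now gives

$$\max_{|z|=1}|\lambda v|\ge|\tilde\lambda(\rho w)\,\tilde v(\rho w)|\ge Me^{-\tau\ln M-M/\tau}|\lambda(w)|=\gamma|\lambda(w)|.\qquad∎$$

## REFERENCES

[1] H. Magnussen and J. A. Nossek, "A geometric approach to properties of the discrete-time cellular neural network," *IEEE Trans. Circuits Syst. I*, vol. 41, no. 10, 1994.

[2] H. Harrer and J. A. Nossek, "Discrete-time cellular neural networks," *Int. J. Circuit Theory Appl.*, vol. 20, pp. 453–467, 1992.

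[3] S. Muroga, *Threshold Logic and Its Applications*. New York: Wiley, 1971.

[4] J. Håstad, "On the size of weights for threshold gates," *SIAM J. Discrete Math.*, vol. 7, pp. 484–492, 1994.

[5] N. Alon and V. H. Vũ, "Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs," *J. Combin. Theory Ser. A*, vol. 79, pp. 133–160, 1997.

[6] M. Hänggi and G. S. Moschytz, "Optimization of CNN template robustness," *IEICE Trans. Fundamentals*, vol. E82-A, pp. 1897–1899, 1999.

[7] S. Dirksen, P. Finke, and P. Geuchen, "Memorization capacity of invariant convolutional neural nets," arXiv:2610.38938, 2026.

[8] E. Y. S. Chan, R. M. Corless, L. Gonzalez-Vega, J. R. Sendra, and J. Sendra, "Upper Hessenberg and Toeplitz Bohemians," arXiv:1907.10677, 2019.

[9] M. Bogoya, A. Böttcher, M. Ferrari, S. M. Grudsky, and S. Serra-Capizzano, "Condition numbers of block Toeplitz matrices and stability of space-time IgA approximations for the wave and Schrödinger equations," arXiv:2608.24151, 2026.

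[10] R. E. A. C. Paley, "On orthogonal matrices," *J. Math. and Phys.*, vol. 12, pp. 311–320, 1933.

[11] M. J. E. Golay, "Complementary series," *IRE Trans. Inform. Theory*, vol. 7, pp. 82–87, 1961.

[12] W. Rudin, "Some theorems on Fourier coefficients," *Proc. Amer. Math. Soc.*, vol. 10, pp. 855–859, 1959.

[13] R. C. Baker, G. Harman, and J. Pintz, "The difference between consecutive primes, II," *Proc. London Math. Soc.*, vol. 83, pp. 532–562, 2001.

[14] T. J. Rivlin, "On the maximum modulus of polynomials," *Amer. Math. Monthly*, vol. 67, pp. 251–253, 1960.

[15] P. Borwein and T. Erdélyi, "Littlewood-type problems on subarcs of the unit circle," *Indiana Univ. Math. J.*, vol. 46, pp. 1323–1346, 1997.

[16] "Polynomial concentration, product coefficients, and Mahler measure," arXiv:2612.23483, 2026.
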